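\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\Inf}{\mathrm{Inf}}

\title{Influences Identify the Maximum Consensus Set Without Ideal Structure:\\ The Optimal Separation Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consensus maximisation (MaxCon) asks for a model that fits as many data points as possible within a tolerance. Tennakoon et al.\ proved that Boolean influences separate inliers from outliers when the structures in the data are ``ideal''. We remove this assumption. For quasiconvex fitting with $p$ parameters and $o$ outliers, we give an explicit signed combination of influences, depending only on $p$ and $o$, that scores every point of a largest structure below every other point. Structures may overlap arbitrarily, and the largest may lead by a single point. For $o\ge p\ge2$ the margin is $\exp(-\Theta(\sqrt{op\log(1+o/p)}))$, whatever the number of data points. We prove that this exponent is optimal up to an absolute constant, already for linear regression and even for non-linear uses of the influences. We also determine the exponent when $2\le o<p$. For $o\ge4p$, allowing only non-negative weights squares the exponent.
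\end{abstract}

\section{Introduction}

Robust fitting by maximum consensus (MaxCon), the criterion behind RANSAC \cite{FB}, judges a model by the number of data points that agree with it. For data $\{\mathbf p_i\}_{i=1}^n$, residuals $r_{\mathbf p_i}$ and a tolerance $\epsilon>0$, the problem is
\begin{align*}
&\max_{\theta\in\mathbb R^p,\ S\subseteq[n]}\ |S|\\
&\text{subject to}\quad r_{\mathbf p_i}(\theta)\le\epsilon\quad\forall i\in S .
\end{align*}
Call $S$ \emph{feasible} if some $\theta$ meets its constraints. Put $f(S)=0$ for feasible $S$ and $f(S)=1$ otherwise. Subsets are vertices of the Boolean cube, and subsets of feasible sets are feasible, so $f$ is a monotone Boolean function (MBF). We assume throughout that $f(\emptyset)=0$ and $f([n])=1$.

\begin{definition}[Structure]
A \emph{structure}, or upper zero, is an inclusion-maximal feasible set $U$. Its \emph{deficit} is $n-|U|$. The least deficit is denoted by $o^*$, and the structures attaining it are the MaxCon solutions.
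\end{definition}

\begin{definition}[Deficit of a point]
The deficit $o(i)$ of a point $i$ is the least deficit of a structure containing $i$, or $\infty$ if there is none. Thus $o(i)<o(j)$ says that $i$ lies in a larger structure than $j$ does.
\end{definition}

Tennakoon, Suter, Zhang, Chin and Bab-Hadiashar \cite{T} proposed to recognise outliers by their influence on $f$. Their main theorem concerns \emph{$K$-ideal} functions. Here the feasible sets are the sets of at most $p$ points and the subsets of $K$ structures $U_1,\dots,U_K$, which have sizes $k_r>p$ and pairwise share at most $p$ points. For these functions, the influence under the uniform measure satisfies\footnote{The formula is printed in \cite{T} with $2^n$ in place of $2^{n-1}$. This does not affect any comparison.}
\begin{equation}\label{eq:ideal}
2^{n-1}\Inf_i=\binom{n-1}{p}+\sum_{r:\,i\notin U_r}\ \sum_{l>p}\binom{k_r}{l}-\sum_{r:\,i\in U_r}\binom{k_r-1}{p}.
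\end{equation}
In particular, when $K=1$ every inlier has a smaller influence than every outlier.

As those authors point out, realistic data are not ideal. Without the assumption the ordering can be reversed, as we show in Section~\ref{sec:opt}. We therefore ask whether influences still identify the largest structure, and how accurately they must be known to do so. The answer is expressed through
\begin{equation}\label{eq:tau}
\Lambda(o,p)=\ln\binom{o+p}{p},\qquad \tau(o,p)=\Lambda(o,p)+\sqrt{o\,\Lambda(o,p)} .
\end{equation}
For $o\ge p$ we have $\tau=\Theta(\sqrt{op\ln(1+o/p)})$. All implied constants in this paper are absolute. Our contributions are as follows.
\begin{enumerate}
\item We extend \eqref{eq:ideal} to all MBFs, with a bound on the coefficients that does not depend on $n$ for quasiconvex residuals (Theorem~\ref{thm:formula}).
\item We construct a signed combination of influences that separates inliers from outliers on \emph{every} quasiconvex instance with $o$ outliers, with margin $e^{-O(\tau)}$ (Theorem~\ref{thm:main}). Estimates of comparable accuracy determine every deficit $o(i)\le o$ exactly (Theorem~\ref{thm:all}).
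\item We prove that $e^{-\Theta(\tau)}$ is the optimal margin for all $o,p\ge2$ (Theorem~\ref{thm:lower}). With non-negative weights and $o\ge4p$, the optimal margin is $e^{-\Theta(\tau^2)}$ (Theorem~\ref{thm:positive}).
\end{enumerate}

\section{Background}

\subsection{Influences, scores and margins}

For a distribution $\nu$ on subsets of $[n]$, the influence of point $i$ is
\[
\Inf_i^{\nu}=\Pr_{X\sim\nu}\bigl[f(X)\ne f(X\triangle\{i\})\bigr].
\]
We consider \emph{exchangeable} distributions, that is, those invariant under relabelling the points. They include the uniform measure on a level of the cube, and the Bernoulli measure, which selects each point independently with probability $q$. We call $q$ the \emph{bias}, write $\Inf_i^{(q)}$ for the Bernoulli influence, and always put $z=1-q$.

\begin{definition}[Score and margin]
A \emph{score} is a finite combination $\Psi(i)=\sum_l w_l\Inf_i^{\nu_l}$ with exchangeable $\nu_l$ and real weights satisfying $\sum_l|w_l|\le1$. On an instance with a unique MaxCon solution $U$, its \emph{margin} is $\min_{j\notin U}\Psi(j)-\max_{i\in U}\Psi(i)$.
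\end{definition}

With this normalisation, errors smaller than half the margin in the individual influences cannot spoil the separation.

\subsection{Feasibility and basis size}

For $B\subseteq U$, the \emph{cell} $[B,U]$ is the sub-cube $\{S:B\subseteq S\subseteq U\}$.

\begin{definition}[Basis size]
An MBF has \emph{basis size at most $d$} if its feasible sets can be partitioned into cells $[B,U]$ with $|B|\le d$.
\end{definition}

\begin{lemma}\label{lem:basis}
Every MBF has basis size at most $n$. A $K$-ideal MBF has basis size at most $p+1$. If the residuals are quasiconvex on a convex subset of $\mathbb R^p$, the basis size is at most $p$.
\end{lemma}

The last statement follows from a theorem of Wegner \cite{W} and needs no general position assumption. Results stated in terms of basis size therefore cover both the abstract functions analysed in \cite{T} and the fitting problems for which that method is intended.

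\subsection{Related work}

The ideal case is analysed in \cite{S,T}, and influence was used as a measure of outlyingness in quantum robust fitting \cite{Q}. The closest later work is by Zhang et al.\ \cite{Z}. They extend the calculation to Bernoulli and single-level measures, and treat overlapping structures through correction terms. We know of no earlier separation theorem valid for all quasiconvex instances, or of a matching limit on the margin. In game theory, exchangeable influences are semivalues. Fried \cite{F} studies the information in their exact values, whereas our concern is the accuracy required.

Several of our tools are borrowed. The coefficient bound is a random sampling argument in the style of Clarkson and Shor \cite{CS}. The weights come from a polynomial with a few prescribed zeros and Chebyshev damping, a device familiar from approximate inclusion--exclusion and small-error approximation \cite{KLS,BCWZ}. A square-root exponent appears in the work of Borwein, Erd\'elyi and K\'os \cite{BEK}: the least supremum norm on $[0,1]$ of a non-zero polynomial of degree at most $m$ with coefficients in $\{-1,0,1\}$ is $e^{-\Theta(\sqrt m)}$. We need a version with larger coefficients and constant term exactly $1$. For this we combine a pigeonhole argument of their kind with error-feedback rounding, as used by G\"unt\"urk \cite{G}, and a singular inner function, as used for population recovery in \cite{PSW}. We prove the versions that we use.

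\section{Proposed Method}

The idea is to regard an influence as a polynomial in $z=1-q$. A feasible set that omits $v$ points contributes only to the powers $z^v,z^{v+1},\dots$. Hence the lowest coefficient sees only the largest structures, however the others overlap. Evaluating at one moderate bias mixes this coefficient with later ones, which may be much larger. A signed combination of biases can cancel the later coefficients. All proofs are in the supplementary material at the end of the paper.

\subsection{Influences for arbitrary structures}

Write
\[
G_i(z)=z\,\Inf_i^{(1-z)}=\sum_{v\ge1}c_{i,v}z^v .
\]

\begin{theorem}\label{thm:formula}
Let the feasible sets of an MBF be partitioned into cells $[B,U]$ with $|B|\le d$. Then
\begin{equation}\label{eq:formula}
\Inf_i^{(q)}=\sum_{[B,U]:\,i\notin U}q^{|B|}z^{\,n-|U|-1}-\sum_{[B,U]:\,i\in B}q^{|B|-1}z^{\,n-|U|}.
\end{equation}
There are at most $\sum_{l\le d}\binom nl$ cells. The coefficients $c_{i,v}$ are integers, and
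\begin{equation}\label{eq:majorant}
\sum_v|c_{i,v}|\rho^v\le\Bigl(\frac{1+\rho}{1-\rho}\Bigr)^d\qquad(0<\rho<1).
\end{equation}
For a $K$-ideal function and $q=1/2$, formula \eqref{eq:formula} reduces to \eqref{eq:ideal}.
\end{theorem}

\begin{lemma}\label{lem:low}
The following hold for every MBF.
\begin{enumerate}
\item[(a)] For $v\le o^*$, the coefficient $c_{i,v}$ is the number of structures of deficit $v$ that omit $i$.
\item[(b)] If $o(i)<o(j)$, then $c_{j,v}=c_{i,v}$ for $v<o(i)$, and $c_{j,o(i)}\ge c_{i,o(i)}+1$.
\item[(c)] If the structures containing $j$ form a proper subfamily of those containing $i$, then $\Inf_i^{(q)}<\Inf_j^{(q)}$ for all $0<q<1$.
\end{enumerate}
\end{lemma}

Part (c) is the usual desirability comparison from voting games. It shows that the ordering in \cite[Corollary 3.2.1]{T} does not need ideal structures. It says nothing when each of two points lies in a structure that omits the other. For such pairs we use (a) and (b).

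\subsection{Separating the largest structure}

\begin{theorem}[Main theorem]\label{thm:main}
Let $o,d\ge1$ be integers and $\tau=\tau(o,d)$. There are explicit biases $q_0,\dots,q_L\in(0,1)$ and real weights $w_0,\dots,w_L$, depending only on $o$ and $d$, with
\[
L\le56\tau,\qquad q_l\le\frac{d+L}{o},\qquad \sum_l|w_l|\le e^{169\tau},
\]
and with the following property. For every $n$ and every MBF of basis size at most $d$, the quantity
\[
\Phi_o(i)=\sum_{l=0}^Lw_l\,\Inf_i^{(q_l)}
\]
satisfies:
\begin{enumerate}
\item[(a)] if $o^*=o$, then $\Phi_o(i)$ is within $1/8$ of the number of MaxCon solutions that omit $i$;
\item[(b)] whatever $o^*$ is, if $o(i)=o<o(j)$, then $\Phi_o(j)-\Phi_o(i)\ge3/4$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:margin}
Take $d=p$. On every quasiconvex instance in $\mathbb R^p$ whose MaxCon solution is unique and has $o$ outliers,
\[
|\Phi_o(i)|\le\tfrac18\quad\text{for every inlier }i,\qquad |\Phi_o(j)-1|\le\tfrac18\quad\text{for every outlier }j.
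\]
The score $e^{-169\tau}\Phi_o$ therefore has margin at least $\frac34e^{-169\tau}$.
\end{corollary}

So the two-level picture of the ideal single structure case is restored. Nothing is assumed about the number of other structures, their sizes or their overlaps. For fixed $p$, the score uses $O(\sqrt{o\log o})$ biases, all of which tend to zero as $o$ grows.

\subsection{Finding the deficit of every point}

The value $o^*$ need not be known, and smaller structures can be reached too. Since the $c_{i,v}$ are integers, each can be recovered by rounding and then subtracted, so errors do not accumulate. Algorithm~\ref{alg} does this up to a chosen depth $o$.

\begin{algorithm}[ht]
\caption{Deficits from estimated influences.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $d$, a depth $o$, and estimates $\widehat{\Inf}{}_i^{(q)}$.
\STATE $\hat o(i)\gets o+1$ for all $i$
\FOR{$v=1,\dots,o$}
\STATE Take the biases $q_l$ and weights $w_l$ of Theorem~\ref{thm:main} for $(v,d)$
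\STATE For all $i$, let $\hat c_{i,v}$ be the integer nearest to $\sum_lw_l\bigl(\widehat{\Inf}{}_i^{(q_l)}-\sum_{u=1}^{v-1}\hat c_{i,u}(1-q_l)^{u-1}\bigr)$
\STATE For all $i$ with $\hat c_{i,v}\ne\frac1v\sum_j\hat c_{j,v}$, set $\hat o(i)\gets\min\{\hat o(i),v\}$
\ENDFOR
\RETURN $\hat o(1),\dots,\hat o(n)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:all}
Let $f$ have basis size at most $d$. If every estimate has error at most $\frac14e^{-169\tau(o,d)}$, then Algorithm~\ref{alg} returns $\hat o(i)=\min\{o(i),o+1\}$ for all $i$. This accuracy is reached with probability at least $1-\delta$ using $e^{O(\tau(o,d))}\ln(2n/\delta)$ random subsets.
\end{theorem}

Influences thus rank the points exactly by the size of the largest structure containing them, down to the chosen depth. If $o\ge o^*$, the points that minimise $\hat o$ form the union of the MaxCon solutions.

\section{Optimality Results}\label{sec:opt}

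We now show that the exponent $\tau$ cannot be improved. All the instances constructed here are linear regression problems, with residuals $|\mathbf a_i^\top\theta-b_i|$ and $\theta\in\mathbb R^p$. We write $\|P\|_1$ for the sum of the absolute values of the coefficients of a polynomial $P$. In this section $\Lambda=\Lambda(o,p)$ and $\tau=\tau(o,p)$.

\subsection{Influence gaps in linear regression}

\begin{theorem}\label{thm:realise}
Let $g_1,\dots,g_p$ be positive integers and $o=1+\sum_k(g_k-1)$. Let $P$ be any integer polynomial with $P(0)=1$ and $\|P\|_1\le g_1\cdots g_p$. There is a linear regression instance in $\mathbb R^p$ with $o+p+1+\deg P$ points whose MaxCon solution is unique and has $o$ outliers, and which has an inlier $\alpha$ and an outlier $\beta$ with
\begin{equation}\label{eq:gap}
\Inf_\beta^{(q)}-\Inf_\alpha^{(q)}=q^pz^{o-1}P(z)\qquad(0\le q\le1).
\end{equation}
\end{theorem}

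Outside the ideal case, then, the gap between an outlier and an inlier can be prescribed with great freedom. For example, take $p=2$, $g_1=g_2=4$ and $P=1-15z$. This gives eleven points among which an inlier has a \emph{larger} influence than an outlier at every bias $0<q<14/15$.

\subsection{Scores with arbitrary weights}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all $o,p\ge2$. Some linear regression instance in $\mathbb R^p$, with $(o+p)^{O(1)}$ points and a unique MaxCon solution with $o$ outliers, has an inlier $\alpha$ and an outlier $\beta$ such that
\[
\bigl|\Inf_\beta^\nu-\Inf_\alpha^\nu\bigr|\le e^{-c\tau}\qquad\text{for every exchangeable }\nu .
\]
\end{theorem}

\begin{corollary}\label{cor:opt}
Let $o,p\ge2$, and consider the quasiconvex instances in $\mathbb R^p$ whose MaxCon solution is unique and has $o$ outliers. The best margin that a score can guarantee on them is $e^{-\Theta(\tau)}$. Moreover, suppose a procedure sees the data only through exchangeable influences of $f$, reported with arbitrary errors of size at most $e^{-c\tau}$. Then on some such instance it finds the solution with probability at most $1/2$.
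\end{corollary}

The second statement allows the procedure to be non-linear, adaptive and randomised, and to make any number of queries.

\subsection{Scores with non-negative weights}

The influences studied in \cite{T,Z} are scores with a single positive weight. The next theorem measures what is gained by allowing signs.

\begin{theorem}\label{thm:positive}
Let $p\ge1$ and $o\ge4p$. There is one bias whose influence has margin at least $e^{-5o\Lambda}$ on every quasiconvex instance in $\mathbb R^p$ whose MaxCon solution is unique and has $o$ outliers. On some linear regression instance of this kind, every score with non-negative weights has margin at most $e^{-(o-1)\Lambda/4}$.
\end{theorem}

In this range $o\Lambda=\Theta(\tau^2)$. Table~\ref{tab} collects the bounds. For fixed $p$ and large $o$, the margin guaranteed on all instances exceeds even the margin of the uniform influence on an ideal single structure.

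\begin{table}[ht]
\centering
\caption{Margins with $o$ outliers and $p$ parameters, for $p\ge2$ and $o\ge4p$.}\label{tab}
\begin{tabular}{lll}
\hline\hline
Instances & Score & Margin\\
\hline
Ideal single structure \cite{T} & uniform influence & positive, at most $2^{1-o}$\\
All quasiconvex & best non-negative weights & $\exp(-\Theta(op\ln(o/p)))$\\
All quasiconvex & best signed weights & $\exp(-\Theta(\sqrt{op\ln(o/p)}))$\\
\hline\hline
\end{tabular}
\end{table}

\section{Conclusion}

The link between influences and outliers found in \cite{T} holds without ideal structures, provided that several biases are combined. In particular:
\begin{enumerate}
\item One signed combination, fixed by $o$ and $p$, separates inliers from outliers on every quasiconvex instance.
\item Accuracy $e^{-\Theta(\tau(o,p))}$ is necessary and sufficient in the worst case, for all $o,p\ge2$.
\item For $o\ge4p$, restricting to non-negative weights squares the exponent.
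\end{enumerate}
These results concern the information that influences carry. They do not give a faster exact solver, and the constants have not been optimised. The lower bounds use specially constructed data, which are not in general position. They do not apply to procedures that also inspect the data directly or recompute influences after deleting points.

{\small
\begin{thebibliography}{99}
\bibitem{BEK} P. Borwein, T. Erd\'elyi and G. K\'os. Littlewood-type problems on $[0,1]$. \emph{Proc. London Math. Soc.}, 79, 1999.
\bibitem{BCWZ} H. Buhrman, R. Cleve, R. de Wolf and C. Zalka. Bounds for small-error and zero-error quantum algorithms. In \emph{FOCS}, 1999.
\bibitem{Q} T.-J. Chin, D. Suter, S.-F. Ch'ng and J. Quach. Quantum robust fitting. In \emph{ACCV}, 2020. arXiv:2006.06986.
\bibitem{CS} K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.}, 4, 1989.
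\bibitem{FB} M. A. Fischler and R. C. Bolles. Random sample consensus. \emph{Commun. ACM}, 24, 1981.
\bibitem{F} M. Fried. What semivalues cannot see: the information content of anonymous marginal values. arXiv:2607.07013, 2026.
\bibitem{G} C. S. G\"unt\"urk. Approximation by power series with $\pm1$ coefficients. \emph{Int. Math. Res. Not.}, 2005.
\bibitem{KLS} J. Kahn, N. Linial and A. Samorodnitsky. Inclusion-exclusion: exact and approximate. \emph{Combinatorica}, 16, 1996.
\bibitem{PSW} Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. In \emph{COLT}, 2017.
\bibitem{S} D. Suter, R. Tennakoon, E. Zhang, T.-J. Chin and A. Bab-Hadiashar. Monotone Boolean functions, feasibility/infeasibility, LP-type problems and MaxCon. arXiv:2005.05490, 2020.
\bibitem{Tan} M. Tancer. Intersection patterns of convex sets via simplicial complexes, a survey. arXiv:1102.0417, 2011.
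\bibitem{T} R. Tennakoon, D. Suter, E. Zhang, T.-J. Chin and A. Bab-Hadiashar. Consensus maximisation using influences of monotone Boolean functions. In \emph{CVPR}, 2021. arXiv:2103.04200.
\bibitem{W} G. Wegner. $d$-collapsing and nerves of families of convex sets. \emph{Arch. Math.}, 26, 1975.
\bibitem{Z} E. Zhang, D. Suter, R. Tennakoon, T.-J. Chin, A. Bab-Hadiashar, G. Truong and S. Z. Gilani. Maximum consensus by weighted influences of monotone Boolean functions. In \emph{CVPR}, pages 8964--8972, 2022.
\end{thebibliography}
}

\appendix
\section*{Supplementary Material}

Throughout, $\mathcal F$ is the family of feasible sets and $X$ is a Bernoulli subset of bias $q=1-z$.

\section{Influences for Arbitrary Structures}

\begin{proof}[Proof of Lemma~\ref{lem:basis}]
For a general MBF, use the cells $[S,S]$ with $S\in\mathcal F$.

For a $K$-ideal function, use $[S,S]$ when $|S|\le p$. Each larger feasible set lies in exactly one $U_r$. Group these sets by their $p+1$ smallest elements $B$. The groups are the cells $[B,\,B\cup\{i\in U_r:i>\max B\}]$.

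For quasiconvex residuals, the regions $\{\theta:r_{\mathbf p_i}(\theta)\le\epsilon\}$ are convex, and $\mathcal F$ is their nerve, the complex of subfamilies with a common point. Wegner's theorem \cite{W} (see also \cite[Section 2]{Tan}) states that the nerve of a finite family of convex sets in $\mathbb R^p$ can be emptied by repeating the following step: choose a face $B$ with $|B|\le p$ that lies in a unique maximal face $U$ of the current complex, and delete all faces containing $B$. Each step deletes exactly the cell $[B,U]$. These cells, with $[\emptyset,\emptyset]$ added if the empty face remains, partition $\mathcal F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
In terms of the indicator vector $x$ of a subset, the partition gives
\[
1-f(x)=\sum_{[B,U]}\ \prod_{k\in B}x_k\prod_{k\notin U}(1-x_k).
\]
By monotonicity, $\Inf_i^{(q)}$ is the expectation of this expression with $x_i=0$ minus its expectation with $x_i=1$. This is \eqref{eq:formula}. Disjoint cells have different sets $B$, which bounds their number. Substituting $q=1-z$ shows that the $c_{i,v}$ are integers.

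A cell contributes $(1-z)^{|B|}z^{n-|U|}$, or $-z(1-z)^{|B|-1}z^{n-|U|}$, or $0$ to $G_i$. Hence
\[
\sum_v|c_{i,v}|\rho^v\le\sum_{[B,U]}(1+\rho)^{|B|}\rho^{\,n-|U|}
\le\Bigl(\frac{1+\rho}{1-\rho}\Bigr)^d\sum_{[B,U]}(1-\rho)^{|B|}\rho^{\,n-|U|}.
\]
The last sum is the probability of $\mathcal F$ at bias $1-\rho$, so it is at most $1$. This proves \eqref{eq:majorant}.

At $q=1/2$, each term of \eqref{eq:formula} is the size of its cell divided by $2^{n-1}$. A cell with $i\in U\setminus B$ has equally many sets with and without $i$. So $2^{n-1}\Inf_i$ is the number of feasible sets omitting $i$ minus the number containing $i$. In the $K$-ideal case, the sets of size at most $p$ contribute $\binom{n-1}{p}$ to this difference. The larger subsets of $U_r$ contribute $\sum_{l>p}\binom{k_r}{l}$ if $i\notin U_r$, and $\sum_{l>p}\binom{k_r-1}{l}-\sum_{l\ge p}\binom{k_r-1}{l}=-\binom{k_r-1}{p}$ if $i\in U_r$. This is \eqref{eq:ideal}.
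\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:low}]
Put $Z(z)=\Pr[X\in\mathcal F]$ and $A_i(z)=\Pr[X\cup\{i\}\in\mathcal F]$. Whether flipping $i$ changes $f$ is independent of whether $i\in X$. Therefore
\begin{equation}\label{eq:GZA}
G_i(z)=\Pr[X\in\mathcal F,\ X\cup\{i\}\notin\mathcal F]=Z(z)-A_i(z).
\end{equation}
A set $S$ has probability $(1-z)^{|S|}z^{n-|S|}$, whose lowest term is $z^{n-|S|}$. So the lowest term of $Z$ is $z^{o^*}$ times the number of MaxCon solutions. Likewise, the maximal sets $S$ with $S\cup\{i\}\in\mathcal F$ are the structures containing $i$. Thus $A_i=0$ if $o(i)=\infty$, and otherwise
\begin{equation}\label{eq:lowest}
A_i(z)=N_i\,z^{o(i)}+\text{higher powers of }z,
\end{equation}
where $N_i\ge1$ counts the structures of deficit $o(i)$ that contain $i$. Part (a) follows from \eqref{eq:GZA}, and part (b) from $G_j-G_i=A_i-A_j$.

In (c), the event defining $A_j$ is contained in the event defining $A_i$. A structure that contains $i$ but not $j$ belongs only to the latter event. Hence $A_i>A_j$ for $0<q<1$.
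\end{proof}

\section{Construction of the Weights}

Fix $o,d\ge1$, and put $\Lambda=\Lambda(o,d)\ge\ln2$ and $\rho=o/(o+d)$. The number $\binom{o+d}{d}$ is at least $(1+d/o)^o$ and at least $(1+o/d)^d$. Also $(1+\rho)/(1-\rho)=1+2o/d\le(1+o/d)^2$. Hence
\begin{equation}\label{eq:rho}
\rho^{-o}\le e^{\Lambda},\qquad \rho^{-o}\Bigl(\frac{1+\rho}{1-\rho}\Bigr)^d\le e^{3\Lambda}.
\end{equation}
Set
\[
t=\lceil6\Lambda\rceil,\qquad N=o+t,\qquad k=\bigl\lceil6\sqrt{N/t}\,\bigr\rceil,\qquad L=tk,\qquad y_s=e^{-s/N}.
\]
Let $\mathsf T_k$ be the Chebyshev polynomial, defined by $\mathsf T_k(\cos\phi)=\cos k\phi$. Define the polynomials
\[
Q(y)=\frac{1-\mathsf T_k(y)}{1-y},\qquad R(y)=\prod_{s=1}^t\frac{(y-y_s)\,Q(y)}{k^2(1-y_s)}=\sum_{l=0}^LR_l\,y^l .
\]
The biases and weights are
\begin{equation}\label{eq:weights}
z_l=\rho\,e^{-l/N},\qquad q_l=1-z_l,\qquad w_l=R_l\,z_l^{1-o}\qquad(0\le l\le L).
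\end{equation}

\begin{lemma}\label{lem:filter}
These biases and weights satisfy the three size bounds of Theorem~\ref{thm:main}. If $G(z)=\sum_{v\ge o}c_vz^v$ is a real polynomial with $\sum_v|c_v|\rho^v\le\bigl(\frac{1+\rho}{1-\rho}\bigr)^d$, then
\[
\Bigl|\sum_lw_l\,\frac{G(z_l)}{z_l}-c_o\Bigr|\le\frac18 .
\]
\end{lemma}

\begin{proof}
For $1\le s\le t$ we have $s/N\le1$, so $1-y_s\ge s/(2N)$. Using $k^2\ge36N/t$ and $t!\ge(t/e)^t$, we get
\begin{equation}\label{eq:product}
\prod_{s=1}^t\frac{2}{k^2(1-y_s)}\le\frac{(4N/k^2)^t}{t!}\le\frac{(t/9)^t}{t!}\le(e/9)^t\le e^{-t}.
\end{equation}
Since $Q(1)=\mathsf T_k'(1)=k^2$, we have $R(y_0)=R(1)=1$. Clearly $R(y_j)=0$ for $1\le j\le t$. If $j>t\ge s$, then $0<y_j<y_s<1$, so
\[
|(y_j-y_s)Q(y_j)|\le|1-\mathsf T_k(y_j)|\le2 .
\]
With \eqref{eq:product}, this gives $|R(y_j)|\le e^{-t}$ for every integer $j\ge1$. Now
\[
\sum_lw_l\frac{G(z_l)}{z_l}=\sum_{v\ge o}c_v\sum_lR_l\,z_l^{v-o}=\sum_{v\ge o}c_v\,\rho^{v-o}R(y_{v-o}).
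\]
The term $v=o$ equals $c_o$. By \eqref{eq:rho}, the other terms have total absolute value at most $e^{3\Lambda-t}\le e^{-3\Lambda}\le1/8$.

For the size bounds, note that $t\le8\Lambda$ and $k\le7\sqrt{N/t}$. So $L\le7\sqrt{Nt}\le7(t+\sqrt{ot})\le56\tau$. Next, $q_l\le(1-\rho)+l/N\le(d+L)/o$.

The recurrence $\mathsf T_{k+1}=2y\mathsf T_k-\mathsf T_{k-1}$ gives $\|\mathsf T_k\|_1\le3^k$. If $\mathsf T_k=\sum_ja_jy^j$, then $\sum_ja_j=1$, so $Q=\sum_{j\ge1}a_j(1+y+\dots+y^{j-1})$ and $\|Q\|_1\le k3^k\le6^k$. The norm $\|\cdot\|_1$ is submultiplicative and $\|y-y_s\|_1\le2$, so \eqref{eq:product} gives $\|R\|_1\le6^L$. Finally $z_l^{1-o}\le\rho^{-o}e^{lo/N}\le e^{\Lambda+L}$. Therefore
\[
\sum_l|w_l|\le e^{\Lambda}(6e)^L\le e^{\Lambda+3L}\le e^{169\tau}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:margin}]
We have $\Phi_o(i)=\sum_lw_lG_i(z_l)/z_l$. For (a), apply Lemma~\ref{lem:filter} to $G_i$, using \eqref{eq:majorant} and Lemma~\ref{lem:low}(a). For (b), apply it to $(G_j-G_i)/2$, using \eqref{eq:majorant} and Lemma~\ref{lem:low}(b). This gives $\Phi_o(j)-\Phi_o(i)\ge1-2/8$. The corollary follows from (a) and Lemma~\ref{lem:basis}.
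\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
We show by induction on $v$ that $\hat c_{i,v}=c_{i,v}$. The polynomial $G_i-\sum_{u<v}c_{i,u}z^u$ has no terms below degree $v$ and still satisfies \eqref{eq:majorant}. By Lemma~\ref{lem:filter} for $(v,d)$, the sum in line 4 would be within $1/8$ of $c_{i,v}$ if the influences were exact. Since $\tau(v,d)\le\tau(o,d)$, the estimation errors add at most $1/4$. So the rounding is correct.

Differentiating $Z$ one coordinate at a time gives the Margulis--Russo identity $Z'(z)=\sum_j\Inf_j^{(1-z)}$, that is, $zZ'=\sum_jG_j$. Hence the coefficient of $z^v$ in $Z$ is $\frac1v\sum_jc_{j,v}$ for $v\ge1$. By \eqref{eq:GZA}, line 5 tests whether $z^v$ has a non-zero coefficient in $A_i$. By \eqref{eq:lowest}, this first happens at $v=o(i)\ge1$.

The algorithm uses at most $o(56\tau+1)=e^{O(\tau)}$ biases, where $\tau=\tau(o,d)$. Each influence is the mean of a $\{0,1\}$-valued variable, and the same random subsets serve all $n$ points. Hoeffding's inequality and a union bound give the stated sample size.
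\end{proof}

\section{Construction of the Regression Instances}

\begin{proof}[Proof of Theorem~\ref{thm:realise}]
Let $\ell$ be a non-constant affine function and $J$ a closed bounded interval of positive length. After scaling, the slab $\{\theta:\ell(\theta)\in J\}$ has the form $\{\theta:|\mathbf a^\top\theta-b|\le\epsilon\}$. So it suffices to specify one slab for each data point.

\emph{The slabs.} Write $P=\sum_{v=0}^ma_vz^v$ with $m=\deg P$, and put
\[
a_v^\pm=\max\{\pm a_v,0\},\qquad M_v^\pm=\sum_{u\le v}a_u^\pm,\qquad M^\pm=M_m^\pm .
\]
Let $\Gamma=\prod_k\{0,\dots,g_k-1\}$ and
\[
\ell(\theta)=\theta_1+g_1\theta_2+g_1g_2\theta_3+\dots+g_1\cdots g_{p-1}\theta_p-M^-+\tfrac12 .
\]
On $\Gamma$, the function $\ell$ takes $g_1\cdots g_p$ consecutive values in $\mathbb Z+\frac12$, once each, starting from $-M^-+\frac12$. Since $M^++M^-=\|P\|_1\le g_1\cdots g_p$, these include all of $(\mathbb Z+\frac12)\cap(-M^-,M^+)$. Choose $0<\eta<\frac12$ such that $|\ell(\theta)-\ell(\zeta)|\le\frac18$ whenever $\|\theta-\zeta\|_\infty\le\eta$. The data are:
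\begin{itemize}
\item \emph{grid slabs} $|\theta_k-s|\le\eta$, for $1\le k\le p$ and integers $0\le s<g_k$;
\item \emph{nested slabs} $\ell(\theta)\in J_v=[-M_v^--\frac14,\ M_v^++\frac14]$, for $0\le v<m$;
\item the slab $\alpha$, given by $\ell(\theta)\in[\frac18,\ M^++\frac14]$;
\item the slab $\beta$, given by $\ell(\theta)\in[-M^--\frac14,\ -\frac18]$.
\end{itemize}
There are $n=\sum_kg_k+m+2=o+p+m+1$ of them. Distinct grid slabs of the same coordinate are disjoint, and so are $\alpha$ and $\beta$.

One grid slab for each coordinate determines a \emph{box} $\|\theta-\zeta\|_\infty\le\eta$ with $\zeta\in\Gamma$. On a box, the fractional part of $\ell$ lies in $[\frac38,\frac58]$. So each of $\alpha$, $\beta$ and the nested slabs either contains the box or misses it. A box with $M_{v-1}^+<\ell(\zeta)<M_v^+$, where $M^\pm_{-1}=0$, misses precisely the nested slabs $J_0,\dots,J_{v-1}$. The negative side is symmetric. Hence:
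\begin{quote}
$(*)$\quad Exactly $a_v^+$ boxes lie in $\alpha$ and miss exactly $v$ nested slabs. Exactly $a_v^-$ boxes lie in $\beta$ and miss exactly $v$ nested slabs.
\end{quote}

\emph{The MaxCon solution.} A feasible set contains at most $p$ grid slabs, at most $m$ nested slabs, and at most one of $\alpha,\beta$. So it has at most $n-o$ points. Equality corresponds to a box that lies in $\alpha$ or $\beta$ and misses no nested slab. Since $a_0^+=1$ and $a_0^-=0$, there is exactly one such box, and it lies in $\alpha$. Thus the solution is unique, has $o$ outliers, contains $\alpha$ and omits $\beta$.

\emph{The influences.} For $X\cup\{\alpha\}$ to be feasible, $X$ must omit $\beta$ and contain at most one grid slab of each coordinate. Given this, there are two cases.

If some coordinate has no grid slab in $X$, we can vary that coordinate to make $\ell(\theta)=\frac14$. This satisfies $\alpha$ and all the nested slabs, so the set is feasible. Let $E(z)$ be the probability that $X$ has at most one grid slab of every coordinate and none of some coordinate.

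Otherwise $X$ selects a box. Each box is selected with probability $\prod_kqz^{g_k-1}=q^pz^{o-1}$. The set is then feasible exactly when the box lies in $\alpha$ and $X$ omits every nested slab that misses the box.

The same argument applies to $\beta$, with $\ell(\theta)=-\frac14$ in the first case. By $(*)$,
\[
A_\alpha=z\Bigl(E+q^pz^{o-1}\sum_va_v^+z^v\Bigr),\qquad A_\beta=z\Bigl(E+q^pz^{o-1}\sum_va_v^-z^v\Bigr).
\]
Now \eqref{eq:GZA} gives the polynomial identity $G_\beta-G_\alpha=q^pz^oP(z)$. Dividing by $z$ gives \eqref{eq:gap}.
\end{proof}

To pass from Bernoulli measures to all exchangeable measures, we \emph{pad} an instance. Choose one witness $\theta$ for each feasible set, and add slabs wide enough to contain all the witnesses. A set is then feasible exactly when its original part is. The number of outliers, the uniqueness of the solution and the Bernoulli influences of the original points do not change. Below, $\|\cdot\|$ is the supremum norm on $[0,1]$.

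\begin{lemma}\label{lem:pad}
Suppose $D(q)=\Inf_\beta^{(q)}-\Inf_\alpha^{(q)}$ has degree at most $\Delta$, where $\Delta\ge1$, and the instance has $n\ge\Delta^4+1$ points. For every exchangeable $\nu$, the difference $\Inf_\beta^\nu-\Inf_\alpha^\nu$ is within $\Delta^4\|D\|/(n-1)$ of a convex combination of values of $D$ on $[0,1]$. In particular, its absolute value is at most $2\|D\|$.
\end{lemma}

\begin{proof}
Put $n'=n-1$. Let $I_{i,l}$ be the fraction of $l$-subsets $S\subseteq[n]\setminus\{i\}$ with $f(S)\ne f(S\cup\{i\})$, and let $b_l=I_{\beta,l}-I_{\alpha,l}$. Under an exchangeable $\nu$, the number of selected points other than $i$ has a law that does not depend on $i$. Given that number, those points form a uniform subset. So $\Inf_\beta^\nu-\Inf_\alpha^\nu$ is a convex combination of the $b_l$. In the Bernoulli case,
\[
D(q)=\sum_{l=0}^{n'}b_l\binom{n'}{l}q^l(1-q)^{n'-l}.
\]
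Consider the Bernstein operator $\mathcal B\varphi(q)=\mathbb E\,\varphi(Y/n')$, where $Y\sim\mathrm{Bin}(n',q)$. It maps the space of polynomials of degree at most $\Delta$ into itself. On this space, Markov's inequality states that $\|\varphi'\|\le2\Delta^2\|\varphi\|$. Taylor's theorem and $\mathrm{Var}(Y/n')\le1/(4n')$ then give
\[
\|\mathcal B\varphi-\varphi\|\le\frac{\|\varphi''\|}{8n'}\le\frac{\Delta^4}{2n'}\|\varphi\|\le\frac12\|\varphi\| .
\]
So $\mathcal B$ is invertible on this space. The polynomial $\varphi=\mathcal B^{-1}D$ satisfies $\|\varphi\|\le2\|D\|$, and hence $\|\varphi-D\|\le\Delta^4\|D\|/n'$. The polynomials $q^l(1-q)^{n'-l}$ are linearly independent, so $b_l=\varphi(l/n')$. The lemma follows.
\end{proof}

\section{A Small Integer Polynomial with Constant Term One}

The condition $P(0)=1$ makes the MaxCon solution in Theorem~\ref{thm:realise} unique. A direct pigeonhole argument does not control the first non-zero coefficient. We therefore apply it to a family in which any two members first differ by exactly $1$.

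\begin{lemma}\label{lem:small}
There is an absolute constant $T_0$ with the following property. Let $T\ge T_0$ be an integer, let $0<t\le T/2$, and let $s\ge T^2/t$. Then some integer polynomial $P$ satisfies
\[
P(0)=1,\qquad \deg P<320T^2,\qquad \|P\|_1\le640T^2e^{t/2},\qquad \max_{0\le z\le1}z^s|P(z)|\le e^{-T/2}.
\]
\end{lemma}

\begin{proof}
Put $M=160T^2$ and $h(z)=\exp(-tz/(1-z))$. The Taylor coefficients of $h$ are real, and $h(0)=1$. In the open unit disc $\mathrm{Re}\,\frac{z}{1-z}>-\frac12$, so $|h|\le e^{t/2}$ there. Write $\|\cdot\|_2$ for the Euclidean norm of a coefficient sequence. Parseval's identity gives
\begin{equation}\label{eq:parseval}
\|hu\|_2\le e^{t/2}\|u\|_2\qquad\text{for every polynomial }u .
\end{equation}

\emph{Step 1: a family of integer polynomials.} We choose the coefficients of $u=\sum_{v<2M}u_vz^v$ in order, so that the first $2M$ coefficients of $hu$ are integers. The coefficient of $z^v$ in $hu$ is $u_v$ plus a real number determined by $u_0,\dots,u_{v-1}$. So there are exactly two admissible values of $u_v$ in $[-1,1)$, and they differ by $1$. For $v<M$ allow both, and for $v\ge M$ take the one in $[0,1)$. This gives $2^M$ polynomials $u$.

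Let $P_u$ be the part of $hu$ of degree less than $2M$. It has integer coefficients. By Cauchy--Schwarz and \eqref{eq:parseval},
\[
\|P_u\|_1\le2Me^{t/2}\le e^T,
\]
where the last step holds when $T_0$ is large.

\emph{Step 2: two members are close near $z=1$.} Expand $P_u(1-\xi T/M)=\sum_k\gamma_k(u)\xi^k$. Since $\binom vk\le(2M)^k/k!$ for $v<2M$,
\[
|\gamma_k(u)|\le e^T\frac{(2T)^k}{k!}\le e^{3T},\qquad
\sum_{k\ge12T}|\gamma_k(u)|\le e^{T-12T}\sum_{k\ge0}\frac{(2eT)^k}{k!}\le e^{-5T}.
\]
Divide $[-e^{3T},e^{3T}]$ into at most $e^{9T}$ intervals of length at most $e^{-5T}$. Classify each $u$ by the intervals containing $\gamma_0(u),\dots,\gamma_{12T-1}(u)$. There are at most $e^{108T^2}<2^M$ classes, so two distinct polynomials $u,u'$ share a class. For them,
\begin{equation}\label{eq:close}
|P_u(z)-P_{u'}(z)|\le(12T+2)e^{-5T}\le e^{-3T}\qquad(1-T/M\le z\le1).
\end{equation}
Let $j$ be the first index at which $u$ and $u'$ differ. Then $j<M$, and we may assume $u_j-u'_j=1$. Put
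\[
\tilde u=(u-u')/z^j,\qquad P=(P_u-P_{u'})/z^j .
\]
Then $P$ is the part of $h\tilde u$ of degree less than $2M-j$. It is an integer polynomial with $P(0)=1$, $\deg P<2M$ and $\|P\|_1\le4Me^{t/2}$, as required.

\emph{Step 3: the bound on $[0,1]$.} Let $q=1-z$. If $q\le T/M$, then $z^{-j}\le e^{2qM}\le e^{2T}$, and \eqref{eq:close} gives $|P(z)|\le e^{-T}$.

Suppose $q>T/M$. We have $\|\tilde u\|_1\le4M$ and $h(z)=e^{t-t/q}$. Since $sq+t/q\ge2\sqrt{st}\ge2T$,
\[
z^s|h(z)\tilde u(z)|\le4Me^{\,t-sq-t/q}\le4Me^{-3T/2}.
\]
By \eqref{eq:parseval}, each coefficient of $h\tilde u$ has absolute value at most $4Me^{t/2}$. The terms missing from $P$ have degree greater than $M$. Hence
\[
|P(z)-h(z)\tilde u(z)|\le4Me^{t/2}\,\frac{z^M}{q}\le4M^2e^{-3T/4}.
\]
The last two bounds sum to at most $e^{-T/2}$ when $T_0$ is large.
\end{proof}

\section{Proofs of the Optimality Results}

Here $\Lambda=\Lambda(o,p)$ and $x=o/p$. Choose positive integers $g_1,\dots,g_p$, as equal as possible, with $\sum_k(g_k-1)=o-1$. Then $g_k\ge1+\lfloor(o-1)/p\rfloor\ge x$. The bounds $(1+x)^p\le\binom{o+p}{p}\le(e(1+x))^p$ give
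\begin{equation}\label{eq:x}
g_1\cdots g_p\ge x^p,\qquad p\ln x\le\Lambda\le2p\ln x\quad\text{when }x\ge4 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We apply Theorem~\ref{thm:realise} to a polynomial $P$ of degree at most $320\,o\Lambda$, and pad the instance until Lemma~\ref{lem:pad} applies. Since $\Lambda\le o+p$, this takes $(o+p)^{O(1)}$ points. It remains to choose $P$ so that $D(q)=q^pz^{o-1}P(z)$ satisfies $2\|D\|\le e^{-c\tau}$. Let $C_0\ge2$ be a sufficiently large absolute constant.

\emph{Case 1: $o\le C_0\Lambda$.} Take $P=1$ and put $H=\binom{o-1+p}{p}$. Then $Hq^pz^{o-1}$ is a binomial probability, so $\|D\|\le1/H$. As $o,p\ge2$, we have $H\ge p+1\ge3$ and $e^\Lambda=H(o+p)/o\le H^2$. Therefore
\[
2\|D\|\le2/H\le H^{-1/3}\le e^{-\Lambda/6}.
\]
This suffices, because $\tau\le(1+\sqrt{C_0})\Lambda$ in this case.

\emph{Case 2: $o>C_0\Lambda$.} Since $\Lambda\ge\min\{o,p\}\ln2$, we have $p<o$ and then $x>C_0\ln2$. In particular \eqref{eq:x} applies. Put
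\[
s=o-1,\qquad t=\tfrac12p\ln x,\qquad T=\lfloor\sqrt{st}\rfloor .
\]
Then $\Lambda/4\le t\le\Lambda/2$ and $s/t\ge o/\Lambda>C_0$. As $p\ge2$, also $t\ge\ln x>\ln(C_0\ln2)$. Taking $C_0$ large therefore makes $t$ as large as we wish and ensures $T\ge\max\{T_0,2t\}$.

Take $P$ from Lemma~\ref{lem:small}. Its degree is less than $320st\le320\,o\Lambda$. Using $T^2\le st\le pxt$, together with $p\le2t$ and $x\le e^t$, we get for large $t$
\[
\|P\|_1\le1280\,t^2e^{3t/2}\le e^{2t}=x^p\le g_1\cdots g_p .
\]
So Theorem~\ref{thm:realise} applies, and $2\|D\|\le2e^{-T/2}\le e^{-T/4}$. Finally $T\ge\frac12\sqrt{o\Lambda/8}$ and $\tau\le2\sqrt{o\Lambda}$, so $T\ge\tau/12$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Corollary~\ref{cor:margin} gives a margin of $e^{-O(\tau)}$. On the instance of Theorem~\ref{thm:lower}, every score has $\Psi(\beta)-\Psi(\alpha)\le e^{-c\tau}$. This proves the first statement.

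Now exchange the labels of $\alpha$ and $\beta$. The new instance has a different unique solution. For every exchangeable $\nu$, the influences of $\alpha$ and $\beta$ are swapped and all the others are unchanged. So the exact influences of the first instance are admissible reports for both instances. Given these reports, the procedure has the same output distribution on both, and it succeeds with probability at most $1/2$ on one of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Let $\rho=o/(o+p)$, and use the bias with $z=\frac14\rho e^{-3\Lambda}$. For an inlier $i$ and an outlier $j$, Lemma~\ref{lem:low}(b), \eqref{eq:majorant} and \eqref{eq:rho} give
\[
G_j(z)-G_i(z)\ge z^o\Bigl(1-\frac z\rho\sum_{v>o}|c_{j,v}-c_{i,v}|\rho^{v-o}\Bigr)\ge z^o\Bigl(1-\frac z\rho\cdot2e^{3\Lambda}\Bigr)=\frac{z^o}{2}.
\]
So the margin is at least $z^{o-1}/2$. This is at least $e^{-5o\Lambda}$, because $\rho^{o-1}\ge e^{-\Lambda}$ and $e^\Lambda\ge2$.

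For the second statement, put $H=g_1\cdots g_p-1$. By \eqref{eq:x}, $H\ge x^p-1\ge x^{p/2}\ge e^{\Lambda/4}$. Apply Theorem~\ref{thm:realise} with $P=1-Hz$. The function $D=q^pz^{o-1}(1-Hz)$ is non-positive for $z\ge1/H$, and is less than $H^{-(o-1)}$ for $z<1/H$. So its maximum on $[0,1]$ is strictly less than $H^{-(o-1)}$. After enough padding, Lemma~\ref{lem:pad} gives
\[
\Inf_\beta^\nu-\Inf_\alpha^\nu\le H^{-(o-1)}\le e^{-(o-1)\Lambda/4}
\]
for every exchangeable $\nu$. The same bound then holds for every score with non-negative weights.
\end{proof}

\end{document}
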